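\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Absolute-Error Proximal Bundle Method\\ through a Count of Its Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Modified Proximal Bundle with Fixed Absolute Accuracy (MPB-FA) minimizes the sum of a
smooth convex function and a maximum of affine functions indexed by a finite set $\cV$. The
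main theorem of Fersztand and Sun states that, with a tuned proximal parameter $\rho$, it
reaches accuracy $\epsilon$ in $\cO(\epsilon^{-8/9}(\log\epsilon^{-1})^{2/9})$ iterations.
We prove this theorem in half a page, without duality or Frank--Wolfe theory. Each null step
adds a new cut and cuts are never discarded, so the numbers of null and serious steps can be
bounded separately and added. The result is the bound $|\cV|+\rho\|x_0-x^*\|^2/\epsilon$ for
every $\rho>0$. Two further results, not needed for the theorem, concern the additive
constant. It can be replaced by a function of the ratio of the diameter of $\cV$ to its
pyramidal width. On the other hand, no bound of order $\epsilon^{-c}$ with $c<1$ holds with
constants polynomial in the geometric and smoothness parameters. In particular, an explicit
estimate in the original proof fails, although the theorem is true.
\end{abstract}

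\noindent\textbf{Key words.} proximal bundle method, iteration complexity, polyhedral
function, pyramidal width

\noindent\textbf{MSC codes.} 90C25, 90C30, 90C60

\section{Introduction}

\subsection{Problem statement}
Support vector machines and many robust optimization models lead to the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\ h(x):=g(x)+f(x),\qquad f(x)=\max_{(v,b)\in\cV}\{v^\top x+b\},
\end{equation}
where $g$ is convex and smooth and $\cV\subset\R^{n+1}$ is finite. Let $x^*$ be a minimizer.
A point $x$ is \emph{$\epsilon$-optimal} if $h(x)-h(x^*)\le\epsilon$.

Fersztand and Sun \cite{FS} solve \eqref{eq:problem} by MPB-FA, a proximal bundle method that
moves its center whenever the model error at the trial point is at most $\epsilon/2$. Their
main result \cite[Theorem~3.14]{FS} is the iteration bound
$\cO(\epsilon^{-8/9}(\log\epsilon^{-1})^{2/9})$. Its hidden constant depends on the instance,
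and its proof takes the proximal parameter $\rho$ of order
$\epsilon^{1/9}(\log\epsilon^{-1})^{2/9}$. In this paper we derive that result, for the same
algorithm and the same $\rho$, from two elementary lemmas.

\subsection{Related Work}
\textbf{Cutting planes for polyhedral functions.}
Kelley's method \cite{Kelley} terminates finitely on a polyhedral function, because each
nonterminal iteration finds a new affine piece. This is a textbook argument
\cite[Chapter~4]{Bertsekas}, and Lemma~\ref{lem:null} is the same argument. Finite convergence
of regularized methods with limited bundles goes back to Kiwiel \cite{Kiwiel} and
Ruszczy\'nski \cite{Rus}. Recently, Lin and Zhang \cite{LZ} applied the pigeonhole principle to
the pieces of a piecewise smooth function. Under quadratic growth they obtain a linear rate
for a bundle method with the classical descent test.

\textbf{Absolute-error tests.}
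The test in MPB-FA is adapted from Liang and Monteiro \cite{LM}, whose analysis gives
$\cO(\epsilon^{-2}\log\epsilon^{-1})$ iterations for Lipschitz $f$. Liao and Zheng \cite{LiZh}
obtain $\cO(\epsilon^{-2})$ for the test used here. Lemma~\ref{lem:serious} is the standard
inexact proximal point estimate from this literature. It also appears as
\cite[Lemma~3.8]{FS}, where it is credited to \cite{LM}. We prove it in full.

\textbf{The Frank--Wolfe approach.}
The proof in \cite{FS} identifies null steps with fully corrective Frank--Wolfe steps on a
Moreau envelope. It then uses a generalized strong convexity estimate, the linear rate of
Lacoste-Julien and Jaggi \cite{LJ}, an angle lemma, a stability estimate for dual solutions,
and a classification of the serious steps. We know of no other proof of the theorem.

\subsection{Contributions}
\begin{enumerate}
\item We prove the bound $|\cV|+\rho\|x_0-x^*\|^2/\epsilon$, which implies
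\cite[Theorem~3.14]{FS} (Section~\ref{sec:main}). Both ingredients are classical. Our
observation is that together they suffice.
\item We recover the extension of the theorem to the active-cut policy,
\cite[Lemma~4.1]{FS} (Section~\ref{sec:management}).
\item We examine the constant (Section~\ref{sec:discussion}). It can be expressed through the
geometric parameters used in \cite{FS}, but it cannot be polynomial in them, as an estimate
inside the original proof asserts. This part plays no role in the proof of the theorem.
\end{enumerate}

\subsection{Notation and background}
Norms are Euclidean, and $R:=\|x_0-x^*\|$, where $x_0$ is the starting point. A function is
$L$-smooth if its gradient is $L$-Lipschitz. Elements of $\cV$ are called \emph{cuts}. A
nonempty \emph{bundle} $\cV^k\subseteq\cV$ defines the models
\[
 f_k(x):=\max_{(v,b)\in\cV^k}\{v^\top x+b\}\le f(x),\qquad h_k:=g+f_k\le h .
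\]

\section{Modified Proximal Bundle with Fixed Absolute Accuracy}\label{sec:main}
The assumption and the algorithm are those of \cite{FS}.

\begin{assumption}\label{ass}
In \eqref{eq:problem}, the function $g:\R^n\to\R$ is convex and $L_g$-smooth, the set $\cV$ is
finite, and a minimizer $x^*$ exists.
\end{assumption}

\noindent\textbf{Algorithm (MPB-FA).} Take $x_0\in\R^n$, a nonempty $\cV^0\subseteq\cV$, and
$\epsilon,\rho>0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute the trial point
\begin{equation}\label{eq:sub}
 y_{k+1}=\argmin_{x\in\R^n}\Big\{h_k(x)+\frac{\rho}{2}\|x-x_k\|^2\Big\}.
\end{equation}
\item Choose any $(v_{k+1},b_{k+1})\in\argmax_{(v,b)\in\cV}\{v^\top y_{k+1}+b\}$ and set
$\cV^{k+1}=\cV^k\cup\{(v_{k+1},b_{k+1})\}$.
\item If $f(y_{k+1})-f_k(y_{k+1})\le\epsilon/2$, set $x_{k+1}=y_{k+1}$ (\emph{serious step}).
Otherwise set $x_{k+1}=x_k$ (\emph{null step}).
\end{enumerate}

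\subsection{Convergence rate analysis}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for all $\epsilon,\rho>0$, MPB-FA reaches an $\epsilon$-optimal
center $x_k$ after at most
\begin{equation}\label{eq:bound}
 |\cV|+\frac{\rho R^2}{\epsilon}
\end{equation}
iterations. In particular, if $\rho=\cO(\epsilon^{1/9}(\log\epsilon^{-1})^{2/9})$, then
$\cO(\epsilon^{-8/9}(\log\epsilon^{-1})^{2/9})$ iterations suffice.
\end{theorem}

\subsubsection{Key idea of the analysis}
The usual analysis multiplies a number of serious steps by the length of a sequence of null
steps. Since MPB-FA keeps its bundle when the center moves, we can instead count the null
steps once for the whole run.

\subsubsection{Number of null steps}
\begin{lemma}\label{lem:null}
The total number $N_{\rm null}$ of null steps is at most $|\cV|-1$.
\end{lemma}
\begin{proof}
If $(v_{k+1},b_{k+1})\in\cV^k$, then
$f_k(y_{k+1})\ge v_{k+1}^\top y_{k+1}+b_{k+1}=f(y_{k+1})$, and step $k$ is serious. Hence each
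null step enlarges the bundle. The bundle starts nonempty, never shrinks, and stays in $\cV$.
\end{proof}

\subsubsection{Number of serious steps}
\begin{lemma}\label{lem:serious}
If none of $x_1,\dots,x_T$ is $\epsilon$-optimal, then at most $\rho R^2/\epsilon$ of the steps
$0,\dots,T-1$ are serious.
\end{lemma}
\begin{proof}
Let step $k<T$ be serious. Then $x_{k+1}$ minimizes the $\rho$-strongly convex function in
\eqref{eq:sub}, so
\[
 h_k(x_{k+1})+\frac\rho2\|x_{k+1}-x_k\|^2+\frac\rho2\|x_{k+1}-x^*\|^2
 \le h_k(x^*)+\frac\rho2\|x_k-x^*\|^2 .
\]
By the serious step test,
$h_k(x_{k+1})\ge h(x_{k+1})-\epsilon/2>h(x^*)+\epsilon/2\ge h_k(x^*)+\epsilon/2$. Therefore
\[
 \|x_{k+1}-x^*\|^2<\|x_k-x^*\|^2-\epsilon/\rho .
\]
This squared distance starts at $R^2$, is nonnegative, and is unchanged by null steps.
\end{proof}

\subsubsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
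If none of $x_1,\dots,x_T$ is $\epsilon$-optimal, then $T\le N_{\rm null}+\rho R^2/\epsilon$ by
Lemma~\ref{lem:serious}. So the first $\epsilon$-optimal center has index at most
\begin{equation}\label{eq:sum}
 1+N_{\rm null}+\rho R^2/\epsilon ,
\end{equation}
and Lemma~\ref{lem:null} gives \eqref{eq:bound}. Since $|\cV|$ and $R$ do not depend on
$\epsilon$, substituting $\rho$ gives the rate.
\end{proof}

\begin{remark}
The proof does not use the smoothness of $g$. It also shows that the exponent $8/9$ only
reflects the choice of $\rho$. With $\rho=\epsilon$, the bound is $|\cV|+R^2$ at every accuracy.
\end{remark}

\section{Bundle management}\label{sec:management}
A cut of $\cV^k$ is \emph{active} if it attains the maximum defining $f_k(y_{k+1})$. The
active-cut policy of \cite{FS} retains only the active cuts and the new cut. The rate persists
under this policy by the classical argument that a bundle cannot recur while the center is
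fixed (compare \cite{Rus}).

\begin{proposition}\label{prop:active}
Let MPB-FA discard cuts by any rule that leaves the bundle nonempty and, after each null step,
retains the active cuts and the new cut. Under Assumption~\ref{ass}, it reaches an
$\epsilon$-optimal center within $2^{|\cV|}(1+\rho R^2/\epsilon)$ iterations. For $\rho$ as in
Theorem~\ref{thm:main}, this is $\cO(\epsilon^{-8/9}(\log\epsilon^{-1})^{2/9})$.
\end{proposition}
\begin{proof}
Let $m_k$ be the optimal value in \eqref{eq:sub}. Suppose that step $k$ is null, and let
$\bar f$ be the maximum of the active cuts. Since $\bar f=f_k$ near $y_{k+1}$, this point is the
unique minimizer of the strongly convex function $g+\bar f+\frac\rho2\|\cdot-x_k\|^2$, with
value $m_k$. We have $f_{k+1}\ge\bar f$ everywhere and
$f_{k+1}(y_{k+1})=f(y_{k+1})>\bar f(y_{k+1})$. Hence $m_{k+1}>m_k$.

For a fixed center, the bundle determines the optimal value. Thus a sequence of null steps
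and the step following it use distinct bundles, so together they take at most $2^{|\cV|}$
iterations. Lemma~\ref{lem:serious} needs only $f_k\le f$ from the model, and shows that
$1+\rho R^2/\epsilon$ serious steps suffice.
\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

\subsection{Dependence on the pyramidal width}
Assume $|\cV|\ge2$. The constants in \cite{FS} involve $L_g$, $R$, $\|x^*\|$, the Lipschitz
constant $M_f$ of $f$, and the diameter $D$ and pyramidal width $\gamma$ of $\cV$. By
Pe\~na and Rodr\'iguez \cite[Theorems~1 and~2]{PR},
\begin{equation}\label{eq:gamma}
 \gamma=\min_F\ \dist\big(F,\conv(\cV\setminus F)\big),
\end{equation}
where $F$ ranges over the nonempty proper faces of $\conv(\cV)$. Together with \eqref{eq:sum},
the next result shows that the hidden constant in Theorem~\ref{thm:main} can be taken to depend
on the instance only through $R$ and $D/\gamma$. So no parameter beyond those of \cite{FS} is
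needed.

\begin{proposition}\label{prop:width}
Let $d=\dim\conv(\cV)$. Then MPB-FA satisfies $N_{\rm null}\le(1+2D/\gamma)^d$, and
$d\le\min\{n+1,\,2^{1+4D^2/\gamma^2}\}$.
\end{proposition}
\begin{proof}
At a null step, the face of $\conv(\cV)$ that maximizes $v^\top y_{k+1}+b$ contains the new cut
and no cut of $\cV^k$. By \eqref{eq:gamma}, the cuts added at null steps are at least $\gamma$
apart. In the affine hull of $\cV$, the open balls of radius $\gamma/2$ around them are
disjoint and lie in a ball of radius $D+\gamma/2$. Comparing volumes gives the first claim.

Clearly $d\le n+1$. Take faces $F_0\subset\dots\subset F_d$ with $\dim F_i=i$, and points
$p_i\in(\cV\cap F_i)\setminus F_{i-1}$, where $F_{-1}=\emptyset$. Split a block of $2^s$
consecutive points $p_i$ into halves. By \eqref{eq:gamma}, the means of the halves are at least
$\gamma$ apart. So the variance of the block (the mean squared distance to its mean) exceeds
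the average variance of its halves by at least $\gamma^2/4$. By induction it is at least
$s\gamma^2/4$, and it is at most $D^2$. Now take $s=\lfloor\log_2(d+1)\rfloor$.
\end{proof}

\subsection{Complexity lower bounds}
Both of our bounds on $N_{\rm null}$ can be exponential in the dimension. The proof of
\cite[Theorem~3.14]{FS} passes through an explicit estimate that would give the rate with a
constant \emph{polynomial} in the parameters listed above. We do not recover that estimate.
The next result, proved in Appendix~\ref{app}, shows that it is false.

\begin{proposition}\label{prop:lower}
For each integer $K\ge3$ there is a constant $C_K$ with the following property. Let $q\ge C_K$
be an integer, $\epsilon=q^{-K}$, and $\rho>0$. Then there is an instance satisfying
Assumption~\ref{ass} with
\[
 n,\ L_g,\ M_f,\ D,\ \gamma^{-1}\le C_Kq^3,\qquad \|x^*\|\le4,\qquad 4\le R\le 8,
\]
and a run of MPB-FA on it in which no center $x_k$ with $k<1/\epsilon$ is $\epsilon$-optimal.
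\end{proposition}

On these instances, a polynomial of degree $a$ in the parameters is $\cO(\epsilon^{-3a/K})$.
Since $K$ is arbitrary, no bound of order $\epsilon^{-c}$ with $c<1$ can have a polynomial
constant, for any choice of $\rho$ as a function of $\epsilon$. A superpolynomial constant is
therefore part of the theorem itself, whichever proof is used.

\begin{remark}
One step that fails in the original argument is the angle lemma \cite[Lemma~3.15]{FS}. It
asserts that a minimizer of a convex function $\psi$ over the convex hull of the bundle also
minimizes $\psi$ over $\conv(\cV)$, provided that $-\nabla\psi$ there is within an angle
$\arcsin(\gamma/(3D))$ of a direction maximized by a cut in the bundle. Take $\cV=\{0,1\}^2$,
the bundle $\{0\}$, and $\psi(u)=u_2-\delta u_1$ with $\delta>0$. The direction $(-\delta,-1)$
is maximized at $0$, and its angle with $-\nabla\psi=(\delta,-1)$ tends to zero with $\delta$.
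Yet $\psi(1,0)<\psi(0)$.
\end{remark}

\subsection*{Conclusions}
The rate of Fersztand and Sun follows from two facts. A null step uses up a cut, and a serious
step that misses the target accuracy reduces the squared distance to $x^*$ by $\epsilon/\rho$.
For MPB-FA, any improvement on the exponent $1$ comes with a constant that, in the worst case,
is not polynomial in the dimension and the conditioning of the problem.

\appendix
\section{Technical proofs}\label{app}
This appendix is used only for the lower bound.

\subsection{Smooth convex interpolation}
We use the following result of Taylor, Hendrickx and Glineur \cite[Corollary~1]{THG}. Given
finitely many triples $(X_j,G_j,\varphi_j)$, there is an $L$-smooth convex function $\varphi$
with $\varphi(X_j)=\varphi_j$ and $\nabla\varphi(X_j)=G_j$ for all $j$ if and only if
\begin{equation}\label{eq:interp}
 Q_{ij}:=\varphi_j-\varphi_i-\langle G_i,X_j-X_i\rangle\ge\frac{1}{2L}\|G_i-G_j\|^2
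 \qquad\text{for all }i,j .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}
We prescribe a run that counts from $0$ to $N-1$ in base $q$, where $N:=q^K=1/\epsilon$, and we
obtain $g$ by interpolation. Constants in $\cO(\cdot)$ depend only on $K$, and $q\ge6$ is large.
Assume $\rho\le1$; the case $\rho>1$ is treated at the end.

Write $j=\sum_{l=0}^{K-1}j_lq^l$ for the base-$q$ expansion of $j\in\{0,\dots,N-1\}$. For
$j\ge1$, let $\nu(j)$ be the least $l$ with $j_l\ne0$. Let $p$ be the least integer in
$\{0,\dots,K\}$ with $\rho q^p\ge1$, or $p=K$ if there is none, and put $m=q^p$. Then
\begin{equation}\label{eq:m}
 \rho m\le q,\qquad N/m-1\le\rho/\epsilon .
\end{equation}
For $0\le l<K$, set $(\theta_l,B_l)=(\epsilon,q)$ if $l<p$, and
$(\theta_l,B_l)=(\epsilon/2,6)$ if $l\ge p$. Define the increasing weights
\[
 \mu_0=4K^2q\rho\epsilon^2,\qquad \mu_{l+1}=20K^2B_l\mu_l,\qquad \lambda_l=4B_l\mu_l/\epsilon .
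\]
Since $\prod_lB_l=\cO(m)$, we have
\begin{equation}\label{eq:mu}
 B_l\mu_l=\cO(q\rho m\epsilon^2)=\cO(q^2\epsilon^2).
\end{equation}
In particular $\sum_l\lambda_l=\cO(q^2\epsilon)$, which is at most $1$ for large $q$.

\paragraph{Step 1: The function $f$.}
Let $z$ have coordinates $z(l,s,d)$ for $0\le l\le s<K$ and $0\le d<q$, with unit vectors
$e(l,s,d)$. There are at most $K^2q$ coordinates. The function $f$ depends only on $z$. Its cuts
have zero intercept, and we identify them with their slopes:
\[
 \cV=\{0\}\cup\{a_{l,i}:0\le l<K,\ 0\le i<N\},\qquad a_{l,i}=\sum_{s=l}^{K-1}e(l,s,i_s).
\]
Then $f\ge0$ and $M_f,D\le\sqrt{2K}$. The polytope $\conv(\cV)$ is the convex hull of $0$ and
$K$ products of simplices lying in disjoint sets of coordinates. It therefore consists of the
$w\ge0$ such that $\sum_dw(l,s,d)$ is independent of $s$ for each $l$, and
$\sum_{l,d}w(l,l,d)\le1$.

Given a nonempty proper face $F$, add the slacks of the inequalities that are tight on all of
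$F$. The sum is an affine function that vanishes on $F$, is a positive integer on
$\cV\setminus F$, and has gradient entries in $\{-1,0,1\}$. By \eqref{eq:gamma},
$\gamma\ge1/(K\sqrt q)$.

\paragraph{Step 2: The sequence of cuts.}
Define $z_j$ by $z_j(l,l,d)=\theta_l\mathbf 1[d>j_l]$, and
$z_j(l,s,d)=-\theta_l\mathbf 1[d\ne j_s]$ for $s>l$. Then
\begin{equation}\label{eq:pair}
 \langle a_{l,i},z_j\rangle=\theta_l\big(\mathbf 1[i_l>j_l]-\#\{s>l:i_s\ne j_s\}\big).
\end{equation}
Put $\cV^j=\{0\}\cup\{a_{\nu(i),i}:1\le i\le j\}$. The value \eqref{eq:pair} is positive only if
$i>j$, so $f_j(z_j)=0$. If $j_l\ne0$, then $a_{l,j}\in\cV^j$: take for $i$ the number $j$ with its
digits below $l$ set to zero. This cut vanishes at $z_j$, as does the zero cut. Hence
\begin{equation}\label{eq:w}
 w_j:=\sum_{l:\,j_l\ne0}\lambda_la_{l,j}\in\partial f_j(z_j),\qquad\langle w_j,z_j\rangle=0 .
\end{equation}
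Let $j<N-1$. A positive value in \eqref{eq:pair} equals $\theta_l$ and requires $j_l<q-1$, hence
$l\ge\nu(j+1)$. Since $\theta_l$ is nonincreasing in $l$,
\begin{equation}\label{eq:gap}
 f(z_j)-f_j(z_j)=f(z_j)=\langle a_{\nu(j+1),j+1},z_j\rangle=\theta_{\nu(j+1)} .
\end{equation}
This error is at most $\epsilon/2$ exactly when $m$ divides $j+1$. Accordingly, let
$c(j)=m\lfloor j/m\rfloor-1$. It will be the index of the last serious step before step $j$, or
$-1$ if there is none.

\paragraph{Step 3: The motion of the center.}
For $p\le l<K$, define vectors in $\R^{q+1}$, with basis $e_0,\dots,e_q$, by
\[
 r_{l,j}=(-1)^{\lfloor j/q^{l+1}\rfloor}(e_{j_l}+e_{j_l+1}),\qquad
 U_{l,j}=q^{-l}\sum_{i=0}^{c(j)+m}r_{l,i},\qquad U_{l,-1}=0 .
\]
The vector $r_{l,j}$ depends only on $\lfloor j/q^l\rfloor$, and $m$ divides $q^l$. So, with
$\alpha_{l,j}=(c(j)+m+1)q^{-l}-\lfloor j/q^l\rfloor\in(0,1]$,
\begin{equation}\label{eq:U}
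 U_{l,j}=\sum_{0\le s<\lfloor j/q^l\rfloor}r_{l,sq^l}+\alpha_{l,j}r_{l,j},\qquad
 U_{l,j}-U_{l,c(j)}=mq^{-l}r_{l,j}.
\end{equation}
Because the signs alternate, all entries of $U_{l,j}$ lie in $[0,2]$.

For $i\ne j$, let $\tau$ be the highest position at which their digits differ, and put
\[
 Z_l=\begin{cases}
 j_l-i_l,& l<p,\\
 2\alpha_{l,i}-2\alpha_{l,j}+\langle r_{l,i},U_{l,j}-U_{l,i}\rangle,& l\ge p .
 \end{cases}
\]
We claim that
\begin{equation}\label{eq:Z}
 Z_l\ge-B_l\ \text{ for all }l,\qquad Z_l=0\ \text{ for }l>\tau,\qquad
 Z_\tau\ge1\ \text{ if }i<j .
\end{equation}
This is clear for $l<p$, so let $l\ge p$. The bounds on $\alpha$ and $U$ give $Z_l\ge-2-4$. If
$l>\tau$, then $U_{l,j}-U_{l,i}=(\alpha_{l,j}-\alpha_{l,i})r_{l,i}$ and $\|r_{l,i}\|^2=2$, so
$Z_l=0$. If $l=\tau$ and $i<j$, then by \eqref{eq:U} the inner product in $Z_l$ equals
$2(1-\alpha_{l,i})+\alpha_{l,j}$ when $j_l=i_l+1$, and $2(1-\alpha_{l,i})+1$ otherwise. In both
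cases $Z_l\ge2-\alpha_{l,j}\ge1$.

\paragraph{Step 4: Interpolation.}
Let $\kappa_l=(\mu_lq^l/(\rho m))^{1/2}$, $z_{-1}=0$ and $X_{-1}=0$. For $0\le j<N$, define
\begin{gather*}
 X_j=\big(z_j,(\kappa_lU_{l,j})_{l\ge p}\big),\qquad
 G_j=-(w_j,0)-\rho(X_j-X_{c(j)}),\\
 \varphi_j=\sum_{l<p}\mu_lj_l-2\sum_{l\ge p}\mu_l\alpha_{l,j}.
\end{gather*}
By \eqref{eq:mu}, $\kappa_l^2=\cO(q^{l+1}\epsilon^2)=\cO(\epsilon)$. So
$\|X_j\|^2=\cO(q\epsilon)$, and $\|X_j\|\le1$ for large $q$. For $i\ne j$, equations
\eqref{eq:w} and \eqref{eq:U} give
\[
 Q_{ij}=\sum_{l=0}^{K-1}\Big(\mu_lZ_l+\mathbf 1[i_l\ne0]\,\lambda_l\langle a_{l,i},z_j\rangle\Big)
 +\rho\langle z_i-z_{c(i)},z_j-z_i\rangle .
\]
We estimate the terms using \eqref{eq:pair} and \eqref{eq:Z}.
\begin{itemize}
\item The summands with $l>\tau$ vanish.
\item The summand with $l=\tau$ is $\mu_\tau Z_\tau\ge\mu_\tau$ if $i<j$. If $i>j$, then
$i_\tau\ne0$, and the summand is at least
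$-B_\tau\mu_\tau+\lambda_\tau\epsilon/2=B_\tau\mu_\tau\ge\mu_\tau$.
\item Each summand with $l<\tau$ is at least
$-B_l\mu_l-K\epsilon\lambda_l\ge-5KB_l\mu_l\ge-\mu_\tau/(4K)$.
\item In the last term, both vectors have entries of absolute value at most $\epsilon$. So this
term is at least $-K^2q\rho\epsilon^2=-\mu_0/4$.
\end{itemize}
Hence $Q_{ij}\ge\mu_\tau/2$. The levels $l>\tau$ also cancel in $w_i-w_j$ and in
$r_{l,i}-r_{l,j}$, so
\[
 \|G_i-G_j\|^2
 =\cO\Big(\lambda_\tau^2+\rho^2q\epsilon^2+\sum_{p\le l\le\tau}\mu_l\,\rho mq^{-l}\Big)
 =\cO(q^3\mu_\tau).
\]
The last step uses \eqref{eq:mu}, $B_\tau\le q$, $\rho\le1$, and $m\le q^l$ for $l\ge p$. Thus
\eqref{eq:interp} holds with $L=\cO(q^3)$. Let $\varphi$ be an interpolating function.

\paragraph{Step 5: The instance and the run.}
Add a scalar variable $t$, and set
\[
 g(X,t)=\varphi(X)+\max\{\|X\|-1,0\}^2+\frac\epsilon2t^2,\qquad x_0=(0,4),\qquad\cV^0=\{0\}.
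\]
Then $n=\cO(q)$, and $g$ is convex and $(L+2)$-smooth. Since $f\ge0$ and
$\|G_0\|=\rho\|X_0\|\le1$,
\[
 h(X,t)\ge\varphi_0-\|X\|-1+\max\{\|X\|-1,0\}^2+\frac\epsilon2t^2,
 \qquad\text{while}\qquad h(X_0,0)\le\varphi_0+1 .
\]
So $h$ has a minimizer $x^*=(X^*,0)$ with $\|X^*\|\le4$, and $4\le R\le8$.

The subproblem \eqref{eq:sub} separates in $X$ and $t$. Suppose that step $j<N-1$ starts with
the bundle $\cV^j$ and a center whose $X$-part is $X_{c(j)}$, as is the case for $j=0$. By
\eqref{eq:w} and the definition of $G_j$, the point $X_j$ satisfies the optimality condition of
the $X$-subproblem. It is therefore the $X$-part of the trial point. By \eqref{eq:gap}, the
algorithm may choose the cut $a_{\nu(j+1),j+1}$, and the step is serious exactly when $m$
divides $j+1$. Thus step $j+1$ starts with $\cV^{j+1}$ and $X_{c(j+1)}$.

By induction and \eqref{eq:m}, at most $\rho/\epsilon$ of the steps $0,\dots,N-2$ are serious.
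Each of them divides the $t$-coordinate of the center by $1+\epsilon/\rho$. Hence every $x_k$
with $k<N$ has $t\ge4/\mathrm e$, and by separability
\[
 h(x_k)-h(x^*)\ge\frac\epsilon2t^2\ge\frac{8}{\mathrm e^2}\,\epsilon>\epsilon .
\]
Finally, if $\rho>1$, take the same $f$ with $g(z,t)=\epsilon t^2/2$, $x_0=(0,4)$ and $x^*=0$.
Then $N\le\rho/\epsilon$, so the last estimate holds for every run. \qed

\end{document}
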